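# Optimal Trade-off between Batches and Playouts for Monte Carlo Tree Search of Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In Monte Carlo tree search problem, a nearly best move of a game tree with $L$ leaves must be found from random playouts. The algorithm of Teraoka, Hatano and Takimoto issues its playouts in $O(\log(1/\varepsilon))$ batches, and its gap-dependent sample bound contains a factor $\ln L$. For trees of any fixed depth $D$, we replace $\ln L$ by any fixed iterate of the logarithm, with the same order of batches. We also determine the worst-case sample complexity for every number of batches, up to a factor depending only on $D$. For $D\ge2$, the $j$-fold iterated logarithm is reached at exactly $\binom{D+j-2}{D-1}+\binom j2$ batches.

**key words:** *Monte Carlo tree search, sample complexity, limited adaptivity, lower bound*

## 1. Introduction

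Game programs based on Monte Carlo tree search evaluate a position by playing random games, called playouts, from it. Playouts can be run in parallel when they are chosen in advance, so both their number and the number of batches in which they are issued matter.

Teraoka, Hatano and Takimoto [1] modeled the search as follows. We are given a min-max tree with $L$ leaves, typically cut off at a fixed depth $D$. Each leaf has a Bernoulli oracle with unknown mean. The goal is to find, with probability at least $1-\delta$, a move whose score is within $\varepsilon$ of the best.

The naive method uses one batch and $O(L\varepsilon^{-2}\ln(L/\delta))$ playouts. The algorithm FindTopWinner [1] uses at most $\lceil\log_2(2/\varepsilon)\rceil$ batches and replaces $L\varepsilon^{-2}$ by a sum of inverse squared gaps. Both pay a factor $\ln L$, because they require all leaf estimates to be accurate simultaneously.

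We determine how many batches it takes to reduce this factor. Let
$$\lambda_0=L,\qquad \lambda_j=\max(1,\ln\lambda_{j-1}),\qquad B(D,j)=\binom{D+j-2}{D-1}+\binom j2 .$$
A subscript $D$ in asymptotic notation means that the constants depend only on $D$. We prove two results.

1. For every $j$, our algorithm uses at most $2\binom{D+j-1}{D}\lceil\log_2(2/\varepsilon)\rceil$ batches and
$$O_D\!\left(H\left(\lambda_j+\ln\frac1{\varepsilon\delta}\right)\right)$$
playouts, where $H$ is the sum of inverse squared gaps defined in (1). The bound of [1, Theorem 1] is $\Omega(H(\ln L+\ln\frac1{\varepsilon\delta}))$.
2. Let $D\ge2$ and $B(D,j)\le r<B(D,j+1)$. With $r$ batches, the worst-case number of playouts that is necessary and sufficient is
$$\Theta_D\!\left(\frac L{\varepsilon^2}\left(\lambda_j+\ln\frac1\delta\right)\right).$$

For example, $D$ batches are no better in the worst case than one, while $D+1$ batches reduce $\ln L$ to $\ln\ln L$. Table 1 gives further values.

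**Table 1** Number of batches needed to reach each factor.

| Depth | $\ln L$ | $\ln\ln L$ | $\ln\ln\ln L$ | $\lambda_4$ |
|---|---|---|---|---|
| 2 | 1 | 3 | 6 | 10 |
| 3 | 1 | 4 | 9 | 16 |
| 4 | 1 | 5 | 13 | 26 |
| 5 | 1 | 6 | 18 | 41 |

### 1.1 Related Researches

Garivier, Kaufmann and Koolen [2] studied trees of depth two. For general trees, Kaufmann and Koolen [3] and Huang et al. [4] sharpened the gaps of [1] and reduced its $\ln(1/\text{gap})$ terms to $\ln\ln(1/\text{gap})$. Our $H$ uses their sharper gaps. Their algorithms are fully sequential. The recent classical algorithm CMCTS of Hu, Hu and Zhou [5] has a bound of the same order as [3], with one batch per precision level.

The bounds of [3]–[5] all contain the factor $\ln(L/\delta)$. For fixed $D$ and $j\ge2$, ours is of smaller order whenever $\ln(1/(\varepsilon\delta))=o(\ln L)$. Theirs have constants independent of $D$, and can be smaller when $\varepsilon$ is very small.

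For depth one, iterated logarithms are known to govern the trade-off. Goyal and Saks [6] studied it for the OR of noisy bits, Agarwal et al. [7] for the most biased coins, and Jin et al. [8] for PAC arm selection. Our selection step adapts the aggressive elimination of [7], which keeps a small top fraction of the candidates and samples them much more heavily. Pruning at successively halved precisions comes from [1]. Without a limit on batches, Feige et al. [9] observed that constant-depth Boolean formulas can be evaluated with linearly many noisy queries. To our knowledge, the exact trade-off had not been determined for any fixed depth $D\ge2$.

### 1.2 Organization of the Paper

Section 2 gives the definitions. Section 3 describes and analyzes the algorithms. Section 4 proves the matching lower bound, and Sect. 5 concludes.

## 2. Preliminaries

### 2.1 Min-Max Search

The tree has $L$ leaves and depth at most $D$, and its root has at least two children. Internal nodes of even depth are Max nodes, and the others are Min nodes. A value is *better* at a Max node if it is larger, and at a Min node if it is smaller. An assignment of values to the leaves extends to all nodes by giving each node the best value among its children. We use two immediate facts.

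- Changing every leaf value by at most $\eta$ changes every node value by at most $\eta$.
- Applying a nondecreasing map to all leaf values applies the same map to all node values.

Let $n(v)$ be the number of leaves in the subtree of $v$, and let $n(S)=\sum_{v\in S}n(v)$. The *height* of $v$ is $D$ minus its depth. We fix an order on the children of each node. The set $\mathrm{Anc}(\ell)$ consists of the leaf $\ell$ and its ancestors.

### 2.2 Some Inequalities

**Proposition 1** (Hoeffding [10]). *The average of $n$ independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. The same holds for deviations below the mean.*

**Proposition 2** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever exceeds $t>0$ with probability at most $1/t$.*

### 2.3 Computation Model

A call to the oracle of leaf $\ell$ returns an independent Bernoulli variable with mean $\mu_\ell$. The means extend to scores $\mu_u$ of all nodes, and $\mu^*=\mu_{\mathrm{root}}$. A *batch* is a finite list of calls, fixed before any of its outcomes is seen. Let $\varepsilon,\delta\in(0,1)$. A child $I$ of the root is *$\varepsilon$-optimal* if $\mu_I\ge\mu^*-\varepsilon$.

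**Definition 1.** *$N_r(D,L,\varepsilon,\delta)$ is the least $N$ with the following property. For every tree with $L$ leaves and depth at most $D$, there is an algorithm with at most $r$ batches that, for all means, with probability at least $1-\delta$ makes at most $N$ calls and outputs an $\varepsilon$-optimal child.*

**Proposition 3** (Mannor and Tsitsiklis [11]). *There are constants $c,\varepsilon_0,\delta_0>0$ such that the following holds for $L\ge2$, $\varepsilon<\varepsilon_0$ and $\delta<\delta_0$. Any algorithm for the tree of depth one that, for all means, is $\varepsilon$-optimal with probability at least $1-\delta$ makes at least $cL\varepsilon^{-2}\ln(1/\delta)$ calls in expectation for some means.*

We may assume $\varepsilon_0\le1/8$ and $\delta_0\le1/4$.

Let $\Delta_*\ge0$ be the difference between the scores of the best and second-best children of the root. Define
$$\Gamma_\ell=\max_{u\in\mathrm{Anc}(\ell)}|\mu_u-\mu^*|,\qquad H=\sum_\ell\frac1{\max(\Gamma_\ell,\Delta_*,\varepsilon)^2}.\tag{1}$$
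Note that $L\le H\le L/\varepsilon^2$.

For comparison, the bound of [1, Theorem 1] has order $\sum_\ell d_\ell^{-2}\ln(L/(d_\ell\delta))$. Here $d_\ell=\max(\Delta_\ell,\varepsilon)$, and $\Delta_\ell\le2\Gamma_\ell$ is the largest score difference across an edge above $\ell$. Some leaf has $\Delta_\ell=0$, so the leaves with $d_\ell\le\varepsilon\sqrt{2L}$ contribute at least half of $\sum_\ell d_\ell^{-2}\ge H/4$. Hence that bound is $\Omega(H\ln(L/(\varepsilon\delta)))$.

## 3. Our Algorithm

At each node, we first evaluate all children with low confidence. A child with many leaves can keep its estimate, because there are few such children. Among the other children, a small, best-looking fraction is evaluated again with much higher confidence. Repeating this step recursively would accumulate approximation errors. We avoid this by giving each leaf a fixed target value that can be recovered exactly.

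### 3.1 Reading a Leaf

We regard the outcomes of each oracle as entries of an infinite table. An entry is obtained by an oracle call when it is first needed.

**Lemma 1.** *Let $0<\eta\le1$ and $z\ge1$. The table of a leaf $\ell$ determines a target $y_\ell$ with $|y_\ell-\mu_\ell|\le\eta$ almost surely, which has the following property. For each integer $t\ge0$, a function of $O(16^tz/\eta^2)$ fixed entries equals $y_\ell$ with probability at least $1-e^{-2^tz}$, conditionally on $y_\ell$.*

*Proof.* Let $\eta_s=2^{-s}\eta/3$ and $\pi=e^{-z}/4$. Divide the table into independent, identically distributed *trials*. A trial consists of empirical means $\xi_0,\xi_1,\dots$, where $\xi_s$ uses $O(8^sz/\eta^2)$ entries and
$$\mathbf P[|\xi_s-\mu_\ell|>\eta_s]\le\pi^{2^s}.$$
This is possible by Proposition 1. The trial *passes stage $s$* if $|\xi_0-\xi_s|\le\eta-3\eta_s$, and it *succeeds* if it passes every stage. Stage $0$ is always passed.

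Suppose that a trial passes stage $t$ and that $|\xi_s-\mu_\ell|\le\eta_s$ for all $s\ge t$. Then, for $s>t$,
$$|\xi_0-\xi_s|\le\eta-2\eta_t+\eta_s\le\eta-3\eta_s .$$
So the probability of passing stages $0,\dots,t$ without succeeding is at most $2\pi^{2^t}$. In particular, a trial fails with probability at most $2\pi$.

Let $y_\ell$ be the value $\xi_0$ of the first successful trial. Since $\xi_s\to\mu_\ell$ almost surely, $|y_\ell-\mu_\ell|\le\eta$.

To recover $y_\ell$, inspect stages $0,\dots,t$ of the first $2^t$ trials. Return $\xi_0$ of the first trial that passes them, or $0$ if there is none. An error requires that all these trials fail, or that one of them precedes the first success and passes the inspected stages. This event has probability at most
$$(2\pi)^{2^t}+2^{t+1}\pi^{2^t}\le e^{-2^tz}.$$
It is determined by the list of trials preceding the first success. That list is independent of the first successful trial, and hence of $y_\ell$. $\square$

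Fix $j\ge1$ and a parameter $b\ge\lambda_j+c_D$, where $c_D$ is a sufficiently large constant depending only on $D$. For $1\le k\le j$, put
$$b_j=b,\qquad b_{k-1}=e^{b_k},\qquad a_k=e^{6b_k}=b_{k-1}^6,\qquad K=2D+3 .$$
Smaller indices correspond to higher confidence. Since $b_k\ge\lambda_k$, we have $a_1\ge L^6>2L$. Both sequences at least double when the index decreases by one. In particular,
$$\gamma:=\sum_{i=1}^{j-1}\frac2{b_i^2}\le4e^{-2b}\le1.$$

A *level-$k$ read* of a leaf applies Lemma 1 with $z=6Kb$ and $t=\lceil\log_2(b_k/b)\rceil$. It takes one batch and is wrong with conditional probability at most $a_k^{-K}$. For some $\kappa=O_D(\eta^{-2})$, it costs at most $\kappa b$ calls if $k=j$, and at most $\kappa b_k^4$ calls in general.

### 3.2 Procedures

In Select, $S$ is a nonempty set of siblings and $n(S)\le w\le2L$. The word "best" refers to their parent, and ties are broken by the fixed order. Procedures run in parallel share their batches.

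**Algorithm 1** Evaluate$(v,k)$

1. If $v$ is a leaf, return its level-$k$ read.
2. Otherwise, return the value given by Select$(\mathrm{children}(v),n(v),k)$.

**Algorithm 2** Select$(S,w,k)$

1. For $i=k,k-1,\dots,1$:
   - Compute $x_c=$ Evaluate$(c,i)$ for all $c\in S$ in parallel.
   - *Retire* every $c\in S$ with $n(c)>w/a_i$: remove it from $S$ and record $x_c$.
   - Sort $S$ from best to worst $x_c$. Keep only the shortest prefix with at least $w/a_i$ leaves, or all of $S$ if there is no such prefix.
2. Return the best recorded value and the first retired child attaining it.

All remaining children retire at $i=1$, since $w<a_1$. After iteration $i$, we have $n(S)\le2w/a_i$.

The main algorithm works in phases and uses one additional rule.

**Freezing rule.** Once Evaluate$(v,j)$ has returned $+\infty$ or $-\infty$, it returns the same value in all later phases without making calls. Evaluations at levels $k<j$ are unaffected.

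**Algorithm 3** FindMove

1. Set $b=\lambda_j+\ln(1/(\varepsilon\delta))+c_D$ and $M=\lceil\log_2(2/\varepsilon)\rceil$.
2. For $m=1,\dots,M$:
   - Use new tables, with $\eta=\varepsilon_m:=2^{-m}$. Apply $\psi_m$ to every read, where $\psi_1(x)=x$ and, for $m\ge2$,
   $$\psi_m(x)=\begin{cases}-\infty,&x\le\theta_{m-1}-9\varepsilon_m,\\ +\infty,&x\ge\theta_{m-1}+9\varepsilon_m,\\ x,&\text{otherwise.}\end{cases}$$
   - Compute $(\theta_m,I)=$ Select$(\mathrm{children}(\mathrm{root}),L,j)$.
   - Leave the loop if $\theta_m$ is infinite or if Select$(\mathrm{children}(\mathrm{root})\setminus\{I\},L,j)$ gives the value $-\infty$.
3. Return $I$.

### 3.3 Analysis

We first consider one phase without freezing. We condition on all targets, which leaves the tables of different leaves independent. Let $Y(v)$ be the min-max value of $v$ under the targets, after applying $\psi_m$ if it is present.

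Let $x(v,i)$ be the answer of Evaluate$(v,i)$. It is a function of the tables, so it is defined whether or not this evaluation is executed. We call it *wrong* if it differs from $Y(v)$.

**Definition 2** (Event $\mathrm A_i$). *Consider Select$(S,w,k)$, with $S$ denoting the initial set. Let $c^*$ be the first child in $S$ with the best value of $Y$. The event $\mathrm A_i$ is that*

1. *$x(c^*,i)$ is at least as good as $Y(c^*)$;*
2. *$x(c,i)$ is correct for every $c\in S$ with $n(c)>w/a_i$;*
3. *the children $c\in S$ with wrong $x(c,i)$ have fewer than $w/a_i$ leaves in total.*

**Lemma 2.** *If $\mathrm A_1,\dots,\mathrm A_k$ occur, then Select$(S,w,k)$ returns $Y(c^*)$ and $c^*$. If $g\ge2$ and each $x(c,i)$ with $c\in S$ and $i\le k$ is wrong with probability at most $a_i^{-g}$, then these events all occur with probability at least $1-6a_k^{1-g}$.*

*Proof.* By condition 1 and the tie-breaking rule, every child sorted before $c^*$ has a wrong answer. By condition 3, these children have fewer than $w/a_i$ leaves. Hence $c^*$ is never discarded, and it eventually retires. By condition 2, all recorded values are correct. This proves the first statement.

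Condition 1 fails with probability at most $a_i^{-g}$. Condition 2 concerns at most $a_i$ children, so it fails with probability at most $a_i^{1-g}$. Markov's inequality gives the same bound for condition 3. Finally, $\sum_{i\le k}3a_i^{1-g}\le6a_k^{1-g}$. $\square$

**Lemma 3.** *For a node $v$ of height $h$, Evaluate$(v,k)$ has the following properties.*

1. *It takes at most $\binom{h+k-1}{h}$ batches.*
2. *It is wrong with probability at most $a_k^{2h-K}$.*
3. *It reads each leaf at most once at level $k$. Its other reads cost $O_D(\gamma\kappa)\,n(v)$ calls in total.*

*Proof.* All statements hold for leaves, and we use induction on $h$. The first follows from $\sum_{i\le k}\binom{h+i-2}{h-1}=\binom{h+k-1}{h}$. The second follows from Lemma 2 with $g=K-2h+2$.

For the third, suppose that the other reads in the evaluation of a child cost at most $X$ per leaf. Iteration $i<k$ of Select involves at most $2w/a_{i+1}=2w/b_i^6$ leaves. So the other reads of Select$(S,w,k)$ cost at most
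$$Xn(S)+\sum_{i<k}\frac{2w}{b_i^6}(\kappa b_i^4+X)\le Xn(S)+\gamma(\kappa+X)w.\tag{2}$$
Starting from $X=0$ and applying (2) at most $D$ times proves the claim. $\square$

We now turn to the phases. Let $V_m(u)$ be the min-max value of $u$ under the targets of phase $m$, so that $|V_m(u)-\mu_u|\le\varepsilon_m$. Define $Y_m(u)=\psi_m(V_m(u))$, using $V_{m-1}(\mathrm{root})$ in place of $\theta_{m-1}$.

**Lemma 4.** *The value $Y_m(\mathrm{root})$ is finite. If $Y_m(u)$ is infinite, then $Y_{m+1}(u)=Y_m(u)$. If $m\ge2$ and $Y_m(u)$ is finite, then $|\mu_u-\mu^*|\le12\varepsilon_m$.*

*Proof.* For every node, $|V_m-V_{m-1}|\le3\varepsilon_m$. This gives the first statement. If $Y_m(u)=+\infty$, then
$$V_{m+1}(u)\ge V_{m-1}(\mathrm{root})+9\varepsilon_m-\tfrac32\varepsilon_m\ge V_m(\mathrm{root})+9\varepsilon_{m+1}.$$
The case $-\infty$ is symmetric. The last statement follows from the triangle inequality, since $\varepsilon_m+9\varepsilon_m+\varepsilon_{m-1}=12\varepsilon_m$. $\square$

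**Theorem 1.** *For every $j\ge1$, FindMove uses at most $2\binom{D+j-1}{D}\lceil\log_2(2/\varepsilon)\rceil$ batches. With probability at least $1-\delta$, its output is $\varepsilon$-optimal and its number of oracle calls is*
$$O_D\!\left(H\left(\lambda_j+\ln\frac1{\varepsilon\delta}\right)\right).$$

*Proof.* The batch bound follows from Lemma 3. Condition on the targets of all phases. Let $I_m$ be the first child of the root maximizing $Y_m$. Let $M^*$ be the first phase in which all other children have $Y_m=-\infty$, or $M$ if there is no such phase.

Consider the *ideal run*, which uses $V_m(\mathrm{root})$ and $I_m$ in place of $\theta_m$ and $I$, and performs exactly $M^*$ phases. Define the level-$j$ answers of a node as if it were evaluated in every phase, subject to freezing. These agree with the executed answers, because a node reached at level $j$ in one phase was also reached in all earlier phases.

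The error bound of Lemma 3 remains valid under freezing. Indeed, by Lemma 4, a frozen answer is wrong only if it was wrong when first computed. The induction step at level $j$ therefore needs only an additional union bound over phases, and $6Ma_j^{1-g}\le a_j^{2-g}$.

In particular, with probability at least $1-2M/a_j\ge1-\delta/2$, both selections at the root return the correct value and child in every phase. On this event, FindMove coincides with the ideal run.

We check that the output $I=I_{M^*}$ is $\varepsilon$-optimal. If $M^*=M$, then
$$\mu_I\ge V_M(\mathrm{root})-\varepsilon_M\ge\mu^*-\varepsilon.$$
Otherwise, every other child has score at most $\mu^*-6\varepsilon_{M^*}$, so $I$ is optimal.

It remains to count the calls of the ideal run. By Lemma 3, the reads at levels $k<j$ cost $O_D(\gamma L/\varepsilon^2)=O_D(L)$ over all phases.

Call a level-$j$ read of $\ell$ in phase $m\ge3$ *wasted* if some non-root node of $\mathrm{Anc}(\ell)$ had a wrong level-$j$ answer in phase $m-1$. For given $\ell$ and $m$, this has probability at most $D/a_j$. The expected cost of wasted reads is thus
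$$O_D\!\left(\frac{Lb}{\varepsilon^2a_j}\right)=O_D(\delta Lb).$$
By Markov's inequality, their cost is $O_D(Lb)$ with probability at least $1-\delta/2$.

Suppose that $\ell$ has a level-$j$ read in phase $m\ge3$ that is not wasted. No node of $\mathrm{Anc}(\ell)$ is frozen, so $Y_{m-1}$ is finite on $\mathrm{Anc}(\ell)$. Since $m\le M^*$, it is also finite at two children of the root. Lemma 4 and $\varepsilon_m>\varepsilon/4$ give
$$\max(\Gamma_\ell,\Delta_*,\varepsilon)\le24\varepsilon_m.$$
This also holds trivially for $m\le2$. Summing the geometric costs $O_D(b/\varepsilon_m^2)$ over these phases and over all leaves gives $O_D(bH)$. Since $L\le H$, the theorem follows. $\square$

### 3.4 Reusing the Bottom Two Levels

For the worst-case bound, one phase suffices. However, the batch count of Lemma 3 is not optimal for $D\ge3$, because part of the first evaluation of a node of height two can be reused.

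Let $v$ be an internal node of height two. At level $k$, call a child $c$ of $v$

- *small* if $n(c)\le a_k$;
- *medium* if $a_k<n(c)\le n(v)/a_k^2$;
- *large* otherwise.

The set of medium children is empty for $k=1$ and grows with $k$. Let $S_s$ consist of the children that are medium at level $s$ but not at level $s-1$. Put
$$w_s=n(S_s)+n(v)/a_s.$$
Then $\sum_sw_s\le2n(v)$. Empty sets are skipped below.

**Algorithm 4** FastEvaluate$(v,k)$

1. Perform the following in parallel.
   - If $k=j$, compute and store the value $u_s$ of Select$(S_s,w_s,j)$ for every $s$.
   - Run Evaluate$(c,k)$ for every large child $c$.
   - Run Select on the small children with parameters $n(v)$ and $k$. Within it, evaluate a child at level $i$ by reading all its leaves at level $i$ in one batch.
2. Return the best of the values $u_s$ with $s\le k$ and the results for the large and small children.

**Lemma 5.** *FastEvaluate$(v,k)$ is wrong with probability at most $a_k^{6-K}$. It takes at most $\binom{j+1}2$ batches if $k=j$. Once the values $u_s$ are stored, it takes at most $k$ batches for $k<j$.*

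*Proof.* The batch counts follow from Lemma 3. By symmetry, assume that $v$ is a Min node.

There are at most $a_k^2$ large children, so their error probabilities sum to at most $a_k^{4-K}$. A small child is wrong at level $i\le k$ with probability at most $a_ka_i^{-K}\le a_i^{1-K}$. By Lemma 2, the result for the small children is wrong with probability at most $6a_k^{2-K}$.

We next show that $u_s$ is wrong with probability at most $8a_s^{3-K}$, although its computation starts at level $j$. By Lemma 2, the probability that one of $\mathrm A_1,\dots,\mathrm A_s$ fails is at most $6a_s^{3-K}$. Consider the three conditions of $\mathrm A_i$ for $i>s$.

*Condition 1.* The child $c^*$ is a Max node over leaves, and its answer is the read of a retired leaf. If that read is correct, then $x(c^*,i)\le Y(c^*)$, as required. A leaf of $c^*$ retires at level $i'$ only if $a_{i'}>n(c^*)>a_s$. Hence the probability that condition 1 fails for some $i$ is at most
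$$\sum_{i'<s}a_{i'}\cdot a_{i'}^{-K}\le a_s^{1-K}.$$

*Condition 2.* This is vacuous, since $n(c)\le w_s/a_s\le w_s/a_i$ for all $c\in S_s$.

*Condition 3.* Let
$$X=\sum_{c\in S_s}\frac{a_sn(c)}{w_s}\,\mathbf 1[x(c,i)\text{ is wrong}].$$
The terms are independent and lie in $[0,1]$, and $\mathbf EX\le a_s/a_i^2$. Therefore
$$\mathbf P[X\ge a_s/a_i]\le e^{-a_s/a_i}\,\mathbf Ee^X\le e^{-a_s/a_i+(e-1)\mathbf EX}\le e^{-a_s/(2a_i)}.$$
There are at most $b_s$ levels $i>s$, and each has $a_i\le b_s^6$. Since $a_s=e^{6b_s}$ and $b_s\ge c_D$, these probabilities sum to at most $a_s^{-K}$.

This proves the claim about $u_s$. The total error probability is at most
$$a_k^{4-K}+6a_k^{2-K}+\sum_{s\le k}8a_s^{3-K}\le a_k^{6-K}.\qquad\square$$

**Theorem 2.** *Let $D\ge2$ and $j\ge1$. There is an algorithm that always uses at most $B(D,j)$ batches and $O_D(L\varepsilon^{-2}(\lambda_j+\ln(1/\delta)))$ calls, and whose output is $\varepsilon$-optimal with probability at least $1-\delta$.*

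*Proof.* Take $\eta=\varepsilon/2$ and $b=\lambda_j+\ln(1/\delta)+c_D$. Output the child returned by Select$(\mathrm{children}(\mathrm{root}),L,j)$. A best child under the targets is $\varepsilon$-optimal. For $D=2$, Lemmas 2 and 3 give the result, since $B(2,j)=\binom{j+1}2$.

For $D\ge3$, use FastEvaluate at all internal nodes of height two. By Lemmas 2 and 5, the error probability at height $h\ge2$ and level $k$ is at most $a_k^{2h+2-K}$. At the root this is $1/a_j\le\delta$.

The selections within FastEvaluate use disjoint sets of children, and their parameters $w$ sum to at most $3n(v)$. By (2), the third statement of Lemma 3 still holds. The total cost is therefore $O_D(Lb/\varepsilon^2)$.

If every FastEvaluate$(v,k)$ took $k$ batches, the summation in Lemma 3 would give $\binom{D+j-2}{D-1}$ batches in total. The calls with $k=j$ are made once for every internal node of height two, simultaneously, at the start of the run. They add at most $\binom{j+1}2-j=\binom j2$ batches. $\square$

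## 4. Lower Bound

We construct trees in which one special subtree is hidden among many ordinary ones. An algorithm can afford to sample this subtree heavily only after distinguishing it from most of the others. The construction forces this distinction to be made again at each confidence level. The parameters introduced in this section are independent of those in Sect. 3.

### 4.1 Hard Trees

Fix $\varepsilon\le1/8$ and a positive integer $q$. Every leaf has mean $1/2+2\varepsilon$ (*high*) or $1/2-2\varepsilon$ (*low*).

A *gadget* consists of a root with $n$ subtrees of identical shape, called *rows*. Each row has an *ordinary* prior $\mathsf O$ and a *special* prior $\mathsf S$ on its means. The gadget has two priors.

- Under the *clean* prior $P_0$, all rows are drawn independently from $\mathsf O$.
- Under the *planted* prior $P_1$, a uniformly random row $\rho$ is drawn from $\mathsf S$ instead.

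Below a Max root, ordinary rows have low score and special rows have high score. Gadgets with a Min root are obtained by exchanging Max with Min and high with low. Node types always alternate.

A *block* is a gadget whose rows are single leaves. We define gadgets $G_d$ and $F_d$ as follows.

- $G_1$ and $G_2$ are blocks with $q$ and $2q^2$ leaves. For $d\ge3$, $G_d$ has $q$ rows. A row is a copy of $G_{d-1}$ whose root receives one more child, a block with as many leaves as $G_{d-1}$. Listing the copy first and the block second, the row priors are
$$\mathsf S=P_0\times P_1,\qquad \mathsf O=\tfrac12(P_1\times P_1)+\tfrac12(P_0\times P_0).$$
- $F_1$ is a block with $q$ leaves. For $d\ge2$, $F_d$ has $q$ rows. A row consists of $F_{d-1}$ and $G_{d-1}$ with their roots identified. In this order, the row priors are
$$\mathsf S=P_0\times P_0,\qquad \mathsf O=\tfrac12(P_1\times P_0)+\tfrac12(P_0\times P_1).$$

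By induction, the rows have the required scores. Both $G_d$ and $F_d$ have depth at most $d$ and $2^{d-1}q^d$ leaves.

The *load* of a gadget or a leaf is $\varepsilon^2$ times its average number of calls per leaf so far. The load of a row with two parts is the larger of the loads of its parts. Thus the average load of the rows is at most twice the load of the gadget.

A *test* is a randomized batched algorithm that accepts or rejects. Empty batches are allowed. Set
$$C=1380,\qquad A=C+2,\qquad f(x)=e^{Ax},$$
and let $f^{(k)}$ be the $k$-th iterate of $f$. For $t,x\ge1$, we have $tf(x)\le f(tx)$. Hence
$$f^{(i)}\bigl(tf^{(k-i)}(x)\bigr)\le f^{(k)}(tx)\qquad(0\le i\le k).\tag{3}$$

**Definition 3.** *A test is $(b,w)$-limited if its load never exceeds $f(b)$ and fewer than $w$ of its batches end with load above $b$. A gadget is $w$-resistant at $b$ if every such test satisfies*
$$P_0[\mathrm{accept}]\le e^{-b}+e^{Cb}P_1[\mathrm{accept}].$$
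*A row is $w$-resistant at $b$ if every such test on the row satisfies*
$$\mathsf S[\mathrm{accept}]\le e^{-b}+2e^{Cb}\,\mathsf O[\mathrm{accept}].$$

A row with two parts inherits resistance from its part $G_{d-1}$. Indeed, changing that part from clean to planted turns $\mathsf S$ into a component of $\mathsf O$ of weight $1/2$, and a test on $G_{d-1}$ can simulate the other part.

### 4.2 Analysis

We expose the outcomes within a batch one at a time, and regard the random bits of a test as known from the start.

**Lemma 6.** *Let $\Lambda$ be the likelihood ratio of the planted prior to the clean prior of a block, and let $z>0$. Under the clean prior, with probability at least $1-e^{-z}$, we have $\Lambda\ge\exp(-86\cdot\mathrm{load}-z)$ at all times.*

*Proof.* Let $\Lambda_1,\dots,\Lambda_n$ be the likelihood ratios of the individual leaves, and let $\Pi=\prod_i\Lambda_i$. Each call multiplies $1/\Pi$ by a factor with conditional mean
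$$1+\frac{(4\varepsilon)^2}{1/4-4\varepsilon^2}\le e^{86\varepsilon^2}.$$
By Proposition 2, with probability at least $1-e^{-z}$ we always have $\Pi\ge\exp(-86n\cdot\mathrm{load}-z)$. Finally, $\Lambda=\frac1n\sum_i\Lambda_i\ge\Pi^{1/n}$. $\square$

Take $n=1$ and $z=b$, and use the symmetry between high and low. It follows that a row consisting of one leaf is $1$-resistant at every $b>0$.

For a gadget with $n$ rows, let $Z_c$ be the likelihood ratio of $\mathsf S$ to $\mathsf O$ for the outcomes seen in row $c$. The rows are independent, so $Z_c$ is also the density of the transcript under $P_1[\,\cdot\mid\rho=c]$ with respect to $P_0$. Thus it is a $P_0$-martingale starting at $1$.

Each call changes only one of the ratios $Z_c$, and by a factor of at most $3$, since all means lie in $[1/4,3/4]$. We call row $c$ *exposed* if $Z_c$ exceeds $\sqrt n$ at some time.

**Lemma 7.** *Let $k\ge1$, $\beta\ge3$ and $\beta_i=f^{(k-i)}(\beta)$. Suppose that $f^{(k)}(\beta)\le n^{1/4}$ and that the rows are $w_i$-resistant at $\beta_i$ for $1\le i\le k$, where the $w_i$ are positive integers and $w_1=1$. Consider a test on the gadget whose load never exceeds $e^\beta$. Under $P_1$, the probability that row $\rho$ is exposed while fewer than $w_1+\dots+w_k$ batches of the run end with its load above $\beta$ is at most $10e^{-\beta}$.*

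*Proof.* Given one row, we can simulate the test by placing this row at a uniformly random position $\rho$ and drawing the others from $\mathsf O$. Under $\mathsf S$, this gives $P_1$. Under $\mathsf O$, it gives $P_0$ with $\rho$ independent of the run.

Let $\tau_i$ be the first batch that ends with the load of row $\rho$ above $\beta_i$, or $\infty$ if there is none. Whether a batch is $\tau_i$ is known before it is executed.

For $i\ge2$, consider the event that $\tau_{i-1}$ is finite and $\tau_{i-1}<\tau_i+w_i$. Halt the simulation just before batch $\min(\tau_{i-1},\tau_i+w_i-1)$, and accept if this batch is $\tau_{i-1}$. Reject in all other cases. This row test is $(\beta_i,w_i)$-limited and accepts exactly on the event in question.

Under $\mathsf O$, acceptance implies that a uniformly random row has final load above $f(\beta_i)$. By Markov's inequality, this has probability at most $2e^\beta/f(\beta_i)$. By resistance, the $P_1$-probability of the event is at most
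$$e^{-\beta_i}+\frac{4e^{C\beta_i+\beta}}{f(\beta_i)}\le5e^{-\beta_i}.$$

Suppose that none of these events occurs and $\tau_1$ is finite. Then $\tau_1\ge\tau_k+w_2+\dots+w_k$, so at least $w_1+\dots+w_k$ batches end with the load of row $\rho$ above $\beta$.

It remains to bound the probability that $\tau_1=\infty$ and row $\rho$ is exposed. Run the simulation until it ends or is about to execute batch $\tau_1$, and accept if the row is exposed. This test is $(\beta_1,1)$-limited. By Proposition 2, it accepts under $\mathsf O$ with probability at most $n^{-1/2}$. Under $\mathsf S$, it therefore accepts with probability at most
$$e^{-\beta_1}+2e^{C\beta_1}n^{-1/2}\le3e^{-\beta_1}.$$
The total is at most $5\sum_ie^{-\beta_i}\le10e^{-\beta}$. $\square$

**Lemma 8.** *Consider a test with bounded load. Let $\sigma$ be a stopping time, let $\mathcal R$ be a set of rows determined at time $\sigma$, and let $U=\frac1n\sum_{c\in\mathcal R}Z_c(\sigma)$. Then*
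$$P_1[\mathrm{accept}]\ge\mathbf E_{P_0}[U\,\mathbf 1_{\mathrm{accept}}]-2n^{-1/4}-P_1[\rho\in\mathcal R\text{ and }\rho\text{ is exposed}].$$

*Proof.* Stop $Z_c$ at the first time from $\sigma$ onward at which it exceeds $\sqrt n$. Let $T_c$ be the event that this happens, and let $M_c$ be the final value of the stopped process. Either the process does not move after $\sigma$, or it stays at most $3\sqrt n$. Hence
$$\mathbf E_{P_0}(M_c-Z_c(\sigma))^2\le3\sqrt n\,\mathbf E_{P_0}Z_c(\sigma)=3\sqrt n.$$
Different rows never move at the same step, so their increments are orthogonal given the history at $\sigma$. Therefore
$$\mathbf E_{P_0}\Bigl|\frac1n\sum_{c\in\mathcal R}M_c-U\Bigr|\le\sqrt3\,n^{-1/4}.$$

At the end of the run, the density of $P_1$ with respect to $P_0$ is
$$\frac1n\sum_cZ_c\ge\frac1n\sum_{c\in\mathcal R}M_c-\frac1n\sum_{c\in\mathcal R}M_c\mathbf 1_{T_c}.$$
The event $\{c\in\mathcal R\}\cap T_c$ is determined when $Z_c$ is stopped. So the subtracted term has $P_0$-expectation $P_1[\rho\in\mathcal R,\ T_\rho]$. Multiplying the inequality by $\mathbf 1_{\mathrm{accept}}$ and taking expectations proves the lemma. $\square$

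Define $W_0(k)=1$, $W_1(k)=W_2(k)=k$, and
$$W_d(k)=\sum_{i=1}^kW_{d-1}(i)=\binom{d+k-2}{d-1}\qquad(d\ge3).$$

**Lemma 9.** *Let $d,k\ge1$ and $b\ge3$. If $f^{(k)}(A^db)\le q^{1/4}$, then $G_d$ is $W_d(k)$-resistant at $b$.*

*Proof.* We use induction on $d$. Put $\beta=Ab$, and consider a $(b,W_d(k))$-limited test. Its load is at most $f(b)=e^\beta$. Lemma 7 applies with $w_i=1$ if $d\le2$. By (3) and induction, it applies with $w_i=W_{d-1}(i)$ if $d\ge3$. In both cases, $\sum_iw_i=W_d(k)$.

Let $\sigma$ be the time just before the first batch that raises the load of the gadget above $b$, or the end of the run if there is none. Let $\mathcal R$ be the set of rows with load at most $16b$ at time $\sigma$. It contains at least $7n/8$ rows. Fewer than $W_d(k)$ batches follow $\sigma$, and $16b\le\beta$. Thus Lemma 7 gives
$$P_1[\rho\in\mathcal R\text{ and }\rho\text{ is exposed}]\le10e^{-\beta}.\tag{4}$$

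We now bound $U$ from below under $P_0$. Suppose first that $d\ge3$. Call a row *quiet* if it is drawn from the component $P_0\times P_0$ of $\mathsf O$. By Proposition 1, at least $3n/8$ rows are quiet, except with probability $e^{-n/32}$.

Let $R_c$ and $\Lambda_c$ be the planted-to-clean likelihood ratios of the two parts of row $c$ at time $\sigma$. Then
$$Z_c(\sigma)=\frac2{R_c+1/\Lambda_c}\ge\min(1/R_c,\Lambda_c).$$
Given that row $c$ is quiet, Proposition 2 and Lemma 6 show that
$$R_c\le e^{3b}\quad\text{and}\quad\Lambda_c\ge\exp\bigl(-86\cdot(\text{load of row }c)-3b\bigr),$$
except with probability $2e^{-3b}$. By Markov's inequality, at most $n/8$ quiet rows violate these bounds, except with probability $16e^{-3b}$.

Outside these exceptions, at least $n/8$ rows of $\mathcal R$ have $Z_c(\sigma)\ge e^{-1379b}$, and so $U\ge e^{-Cb}$. For $d\le2$, the same argument applies with every row quiet and $Z_c=\Lambda_c$.

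Lemma 8 and (4) now give
$$P_0[\mathrm{accept}]\le e^{Cb}P_1[\mathrm{accept}]+e^{Cb}\bigl(2n^{-1/4}+10e^{-\beta}\bigr)+e^{-n/32}+16e^{-3b}.$$
Since $n^{1/4}\ge e^\beta$ and $b\ge3$, the last three terms sum to at most $13e^{-2b}+16e^{-3b}\le e^{-b}$. $\square$

Next define $E_0(k)=1$ and
$$E_d(k)=E_{d-1}(k)+\sum_{i=1}^kW_{d-1}(i).$$
Then $E_2(k)=k+1+\binom{k+1}2$, and $E_d(k)-E_{d-1}(k)=W_d(k)$ for $d\ge3$. Pascal's rule gives
$$E_d(k)=B(d,k+1)\qquad(d\ge2).\tag{5}$$

**Lemma 10.** *For every $d\ge1$ and $\alpha>0$, there is a constant $A_{d,\alpha}\ge1$ with the following property. Let $k\ge1$, $b\ge1$ and $f^{(k)}(A_{d,\alpha}b)\le q^{1/4}$. Every test on $F_d$ with load at most $b$ and fewer than $E_d(k)$ batches satisfies*
$$P_0[\mathrm{accept}]\le P_1[\mathrm{accept}]+\alpha.$$

*Proof.* We use induction on $d$. Choose $t\ge3$ with $4/t+12e^{-t}\le\alpha/2$. Put $\beta=tb$ and
$$A_{d,\alpha}=t\max(A^{d-1},A_{d-1,\alpha/2}),$$
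where $A_{0,\alpha/2}=1$. Let $\tau$ be the first batch that ends with the load of row $\rho$ above $\beta$.

As in Lemma 7, the event $\tau\le E_{d-1}(k)$ is decided by a row test that halts before batch $\min(\tau,E_{d-1}(k))$. This test has load at most $\beta$ and fewer than $E_{d-1}(k)$ batches. Under $\mathsf O$, it accepts with probability at most $2b/\beta=2/t$.

For $d\ge2$, apply the induction hypothesis to the part $F_{d-1}$ of the row, simulating the other part. Changing $F_{d-1}$ from clean to planted turns $\mathsf S$ into a component of $\mathsf O$ of weight $1/2$. Hence
$$P_1[\tau\le E_{d-1}(k)]\le\alpha/2+4/t.$$
For $d=1$, this also holds, because the row test makes no calls.

If $\tau>E_{d-1}(k)$, then fewer than $\sum_{i\le k}W_{d-1}(i)$ batches end with the load of row $\rho$ above $\beta$. Lemma 7 applies with $w_i=W_{d-1}(i)$: use the resistance of a leaf for $d=1$, and Lemma 9 with (3) for $d\ge2$. Therefore
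$$P_1[\rho\text{ is exposed}]\le\alpha/2+4/t+10e^{-t}.$$
Finally, apply Lemma 8 with $\sigma=0$ and all rows, so that $U=1$. Since $2n^{-1/4}\le2e^{-t}$, the lemma follows. $\square$

**Theorem 3.** *Let $D\ge2$, $j\ge1$, $\varepsilon<\varepsilon_0$ and $\delta<\delta_0$. If $B(D,j)\le r<B(D,j+1)$, then*
$$N_r(D,L,\varepsilon,\delta)=\Theta_D\!\left(\frac L{\varepsilon^2}\left(\lambda_j+\ln\frac1\delta\right)\right).$$
*The constants do not depend on $r$ or $j$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, write $N=N_r(D,L,\varepsilon,\delta)$. An algorithm as in Definition 1 can be halted before it exceeds $N$ calls, and it remains correct with probability at least $1-\delta$. Proposition 3 then gives $N=\Omega(L\varepsilon^{-2}\ln(1/\delta))$.

It remains to show $N=\Omega_D(L\lambda_j/\varepsilon^2)$. Put $T=8DA$ and $b=\lambda_j/(TA_{D,1/4})$. If $b<1$, the preceding bound suffices, so assume $b\ge1$. Then $\exp^{(j)}(\lambda_j)=L\ge e^T$. Choose
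$$q=\left\lfloor\left(\frac{L-1}{2^{D-1}}\right)^{1/D}\right\rfloor.$$
Then $q\ge L^{1/(2D)}$, and the number $L'$ of leaves of $F_D$ satisfies $L'<L$ and $L'=\Omega_D(L)$.

For $x\ge1$, we have $Tf(x)\le e^{Tx}$. By induction, $Tf^{(i)}(x)\le\exp^{(i)}(Tx)$. Taking $x=A_{D,1/4}b$ gives
$$\bigl(f^{(j)}(x)\bigr)^{8D}=\exp\bigl(Tf^{(j-1)}(x)\bigr)\le\exp^{(j)}(\lambda_j)=L.$$
Thus $f^{(j)}(x)\le q^{1/4}$, as Lemma 10 requires.

Take $F_D$ with a Max root. Attach to its root one leaf $\ell_0$ with mean $1/2$, and enough leaves with mean $0$ to obtain $L$ leaves. Under $P_0$, the only $\varepsilon$-optimal child is $\ell_0$. Under $P_1$, this child is not $\varepsilon$-optimal.

Simulate the added leaves, and accept if the algorithm outputs $\ell_0$. This test on $F_D$ has
$$P_0[\mathrm{accept}]\ge3/4,\qquad P_1[\mathrm{accept}]\le1/4.$$
By (5), it has fewer than $E_D(j)$ batches. Lemma 10 with $\alpha=1/4$ shows that its load cannot be bounded by $b$. Hence $N>bL'/\varepsilon^2=\Omega_D(L\lambda_j/\varepsilon^2)$. $\square$

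Let $\log^*L$ be the least $j$ with $\lambda_j=1$.

**Corollary 1.** *Fix $D\ge2$, $\delta<\delta_0$ and a constant $c$ that is sufficiently large in terms of $D$ and $\delta$. For $\varepsilon<\varepsilon_0$ and $L\to\infty$, the least $r$ with $N_r(D,L,\varepsilon,\delta)\le cL/\varepsilon^2$ is*
$$(1+o(1))\times\begin{cases}(\log^*L)^2/2,&D=2,\\ (\log^*L)^2,&D=3,\\ (\log^*L)^{D-1}/(D-1)!,&D\ge4.\end{cases}$$

*Proof.* By Theorem 3, $B(D,\log^*L)$ batches suffice. Conversely, the budget requires $\lambda_j=O(1)$, and hence $j\ge\log^*L-O(1)$. The claim follows from the leading term of $B(D,j)$ as a polynomial in $j$. $\square$

## 5. Conclusion

For trees of fixed depth, we replaced the factor $\ln L$ in the bound of FindTopWinner by any fixed iterate of the logarithm, keeping $O(\log(1/\varepsilon))$ batches. We also determined the worst-case sample complexity for every depth $D\ge2$ and every number of batches, up to a factor depending on $D$.

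Our lower bound concerns the worst case over the means. It remains open whether the batch count of the gap-dependent Theorem 1 is optimal, and whether its term $\ln(1/\varepsilon)$ can be reduced to $\ln\ln(1/\varepsilon)$ with the same number of batches.

## References

[1] K. Teraoka, K. Hatano, and E. Takimoto, "Efficient sampling method for Monte Carlo tree search problem," IEICE Trans. Inf. & Syst., vol.E97-D, no.3, pp.392–398, 2014.

[2] A. Garivier, E. Kaufmann, and W.M. Koolen, "Maximin action identification: A new bandit framework for games," Proc. COLT, 2016.

[3] E. Kaufmann and W.M. Koolen, "Monte-Carlo tree search by best arm identification," Proc. NIPS, 2017.

[4] R. Huang, M.M. Ajallooeian, C. Szepesvári, and M. Müller, "Structured best arm identification with fixed confidence," Proc. ALT, 2017.

[5] M. Hu, J.-Q. Hu, and E. Zhou, "Quantum Monte Carlo tree search with fixed confidence," arXiv:2609.33132, 2026.

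[6] N. Goyal and M. Saks, "Rounds vs. queries tradeoff in noisy computation," Theory of Computing, vol.6, pp.113–134, 2010.

[7] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," Proc. COLT, pp.39–75, 2017.

[8] T. Jin, J. Shi, X. Xiao, and E. Chen, "Efficient pure exploration in adaptive round model," Proc. NeurIPS, 2019.

[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," SIAM J. Comput., vol.23, no.5, pp.1001–1018, 1994.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. American Statistical Association, vol.58, pp.13–30, 1963.

[11] S. Mannor and J.N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," J. Machine Learning Research, vol.5, pp.623–648, 2004.
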